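\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathcal N}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{On the Convergence of Reweighted $\ell_1$ Algorithms from Zero to Strict Local Minimizers for Almost Every Log-Penalized Regression Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether majorization minimization (MM) avoids saddle points when it is run as in practice: from zero, with no damping and no randomization. For least squares with the LOG penalty we prove that it does. For every choice of tuning parameters and Lebesgue-almost every design and response, iteratively reweighted $\ell_1$ minimization converges linearly to a strict local minimizer, at a rate that we determine exactly. No sparsity or restricted eigenvalue condition is needed, and the variables may outnumber the observations. The result also holds for a class of analytic, possibly nonconvex, losses of the residuals under two scale-equivariant quadratic majorizers. Under a scalar step size it holds for almost every vector of coordinatewise smoothing parameters. We extend it to local linear approximation for least squares with SCAD, MCP or capped $\ell_1$. A separate argument gives saddle avoidance from every fixed start for gradient steps on almost every overdetermined least squares problem with a separable polynomial penalty of degree at least three.
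\end{abstract}

\section{Introduction}

Nonconvex sparse estimators are usually computed by majorization minimization \citep{lange2000}. The concave penalty is replaced by its tangent, the loss is either kept or replaced by a quadratic upper bound, and the resulting weighted $\ell_1$ problem is solved. Iteratively reweighted $\ell_1$ minimization \citep{candes2008} and local linear approximation (LLA) \citep{zou2008} have this form.

\citet{kang2015} used the Kurdyka-\L{}ojasiewicz (KL) inequality to prove that a family of such schemes converges to a critical point. Two questions remain. The critical point might be a saddle, whereas the estimator is meant to be a local minimizer. And the rate depends on an unknown KL exponent, so it might be sublinear.

The usual way to exclude saddles is to randomize the starting point, because the stable manifold of a saddle has measure zero. This does not fit sparse estimation. The algorithms are started at zero or at the lasso. Moreover, thresholding can collapse open sets, so even a random start can fail (Section~\ref{sec:ex}). What is random in statistics is the data. It is therefore natural to ask whether the \emph{deterministic} algorithm avoids saddles for almost all \emph{data}.

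Generic nondegeneracy of the critical points does not answer this question. A change in the data moves the orbit and the stable manifold at the same time, and only finitely many parameters are available to separate them. Our approach is to find changes of the data that leave the dynamics on the final support unchanged, up to a change of coordinates, and to prove that they move the orbit in every direction. The proof must allow any history of variables entering, leaving and changing sign. The contributions are as follows.

\begin{itemize}
\item For least squares with the LOG penalty, reweighted $\ell_1$ minimization from zero converges linearly to a strict local minimizer, for all tuning parameters and almost all data. The rate equals the spectral radius of the linearized iteration (Theorem~\ref{thm:main}).
\item The same holds for the losses of Assumption~\ref{ass:loss}, which include nonconvex robust losses, under a full or a column-scaled quadratic majorizer. Under the scalar majorizer it holds for almost every vector of smoothing parameters (Theorem~\ref{thm:main}).
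\item For least squares, the conclusion extends to LLA with SCAD, MCP and capped $\ell_1$ (Theorem~\ref{thm:plq}). For a class of polynomial penalties, with at least as many observations as variables, we prove saddle avoidance for gradient steps from any fixed start and almost all data (Theorem~\ref{thm:poly}). This proof uses complex analysis in place of a symmetry.
\end{itemize}

\subsection{Related Work and Organization}

Convergence of MM to critical points under the KL property is treated by \citet{kang2015} and \citet{bolte2016}. For least squares with SCAD or MCP, the KL exponent $1/2$ gives linear rates \citep{li2018,jiao2021}, but it does not distinguish minimizers from saddles. \citet{zhang2010}, \citet{fan2014}, \citet{wang2014} and \citet{loh2015} obtain statistical guarantees for computed solutions under sparsity and restricted curvature conditions. We assume no such conditions and make no claim about statistical error.

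Saddle avoidance from random starts was proved for smooth methods by \citet{lee2019}. The closest results to ours are those of \citet{davis2022}, for damped proximal methods, and \citet{bai2024}, for damped reweighted methods. Both use a random start. \citet{davis2021} inject noise into the iterations, and a recent preprint \citep{recent2027} studies sparse problems without strict complementarity. We know of no earlier result for the undamped LOG iteration from a fixed start.

Some of our ingredients are classical. Lemma~\ref{lem:slow} is the cone argument from invariant manifold theory \citep{shub1987}. Lemma~\ref{lem:nondeg} is a Sard-type statement in the spirit of \citet{dil2016}. Transversality within a fixed finite-dimensional family of maps is a known difficulty in dynamics; see \citet{bhi2005}. The compactness step in Theorem~\ref{thm:poly} is modeled on the compactness of the connectedness locus of polynomials \citep{branner1988}.

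Section~\ref{sec:pre} collects the notions we need, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:mm} describes the algorithms. Section~\ref{sec:conv} contains the main theorem, and Section~\ref{sec:ext} treats other penalties. Section~\ref{sec:ex} gives examples of failure, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

``Null'' and ``almost every'' refer to Lebesgue measure. Subscripts $S,P,\dots$ select coordinates of vectors, columns of the design matrix, and blocks of square matrices. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. We use two standard facts throughout. The preimage of a null set under a submersion is null. A holomorphic function on a connected open subset of $\C^m$, if not identically zero, vanishes only on a null set of real points.

\begin{definition}\label{def:crit}
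Let $F(w)=f(w)+\sum_i\zeta_i(|w_i|)$, where $f$ is $C^2$ and each $\zeta_i$ is continuous, concave and piecewise $C^2$ on $[0,\infty)$. A point $w$ with support $S$ is \emph{critical} if
\[
\partial_if(w)+\sgn(w_i)\,\omega_i=0\quad(i\in S),\qquad |\partial_lf(w)|\le\zeta_l'(0)\quad(l\notin S),
\]
where $\omega_i$ is a one-sided derivative of $\zeta_i$ at $|w_i|$. It is \emph{nondegenerate} if, in addition,
\begin{enumerate}
\item[(a)] no $|w_i|$ with $i\in S$ is a breakpoint of $\zeta_i$;
\item[(b)] $|\partial_lf(w)|<\zeta_l'(0)$ for all $l\notin S$;
\item[(c)] $H=\nabla^2_{SS}f(w)+\diag\big(\zeta_i''(|w_i|)\big)_{i\in S}$ is nonsingular.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:growth}
Nondegenerate critical points are isolated among the critical points with the same signs, so there are countably many. At such a point, (b) gives $F(w+d)\ge F(w+d_S)+c\|d_{S^c}\|$ for some $c>0$ and all small $d$. Hence, if $H\succ0$, then $w$ is a strict local minimizer with quadratic growth. Otherwise $H$ has a negative eigenvalue and $w$ is a saddle.
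\end{remark}

\subsection{Exceptional orbits}

Call a $C^1$ map $T:U\to\R^m$, with $U\subset\R^m$ open, \emph{positive} if $DT(u)$ is diagonalizable with positive eigenvalues at every $u\in U$.

\begin{definition}
For a positive map $T$, let $\N(T)$ be the set of $u$ whose orbit stays in $U$ and converges to some $u^*\in U$ such that $1$ is not an eigenvalue of $DT(u^*)$ and
\[
\limsup_{k\to\infty}\|T^k(u)-u^*\|^{1/k}<\text{the spectral radius of }DT(u^*).
\]
\end{definition}

The left side is at most $1$. So $\N(T)$ contains every point attracted to a hyperbolic unstable fixed point, as well as the points that approach a stable one unusually fast.

\begin{lemma}\label{lem:slow}
If $T$ is positive, then $\N(T)$ is null.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $T_\eta$ be a jointly $C^1$ family of positive maps. Let $u(\eta,\tau)\in\R^m$ be $C^1$ on an open set, with $\partial u/\partial\tau$ surjective almost everywhere. Then $\{(\eta,\tau):u(\eta,\tau)\in\N(T_\eta)\}$ is null.
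\end{lemma}

\section{Problem and Assumptions}\label{sec:prob}

The data are a design $X\in\R^{n\times p}$, with rows $x_j^T$ and columns $X_i$, and a response $y\in\R^n$. The sizes $n$ and $p$ are arbitrary. The problem is
\begin{equation}\label{eq:prob}
\min_{w\in\R^p}\Big\{F(w)=f(w)+r(w)\Big\},\qquad f(w)=\sum_{j=1}^n\ell(x_j^Tw-y_j),\quad r(w)=\sum_{i=1}^p\zeta_i(|w_i|).
\end{equation}

\begin{assumption}\label{ass:loss}
The loss $\ell:\R\to[0,\infty)$ has the following properties.
\begin{enumerate}
\item[(i)] $\ell'$ extends to a meromorphic function on $\C$ with no real pole.
\item[(ii)] $\ell''\le1$ on $\R$.
\item[(iii)] There are $t_0\in[-\infty,\infty]$ and $h\in[0,1]$ with $\ell'(t)\to0$ and $\ell''(t)\to h$ as $t\to t_0$.
\end{enumerate}
\end{assumption}

Condition (iii) is automatic when $\ell$ has a minimizer. Examples are $t^2/2$, $\log\cosh t$, and the nonconvex losses $\frac12\log(1+t^2)$ and $1-e^{-t^2/2}$. The rescaled logistic loss $4\log(1+e^{-t})$ also qualifies. There the labels are absorbed into the rows and $-y_j$ is an offset.

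\begin{assumption}\label{ass:log}
The penalty is LOG: $\zeta_i(t)=\lambda\log(1+t/\eps_i)$, with $\lambda>0$ and $\eps\in(0,\infty)^p$.
\end{assumption}

The usual LOG penalty has all $\eps_i$ equal. In Section~\ref{sec:ext} we replace both assumptions by the next one, which covers SCAD, MCP and capped $\ell_1$.

\begin{assumption}\label{ass:plq}
The loss is $\ell(t)=t^2/2$. All $\zeta_i$ equal one continuous, concave, nondecreasing function $\zeta$, which is a polynomial of degree at most two on each of finitely many intervals covering $[0,\infty)$. Its right derivative $\zeta'$ satisfies $\zeta'(0)>0$.
\end{assumption}

\section{Majorization Minimization Algorithms}\label{sec:mm}

\subsection{Majorization of the Loss}

At the current point $v$ we use
\[
Q_f(w|v)=f(v)+\langle\nabla f(v),w-v\rangle+\tfrac12(w-v)^TM(w-v),
\]
with one of four matrices $M$. Here $\rho>1$ is fixed.
\begin{center}
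\begin{tabular}{cll}
\hline
Scheme & $M$ & Description\\
\hline
(R) & $X^TX$, for $\ell(t)=t^2/2$ only & $Q_f=f$: reweighted $\ell_1$, or LLA\\
(B) & $\rho\,X^TX$ & full quadratic bound \citep{bohning1988}\\
(D) & $\rho p\,\diag(\|X_i\|^2)$ & soft thresholding, column-scaled steps\\
(S) & $\rho\tr(X^TX)\,I$ & soft thresholding, scalar step\\
\hline
\end{tabular}
\end{center}
In each case $M\succeq X^TX\succeq\nabla^2f$, so $Q_f(\cdot|v)\ge f$. Scheme (S) is the iteration that \citet{kang2015} call MM-(b).

\subsection{Majorization of the Penalty}

By concavity, $r(w)\le r(v)+\sum_i\zeta_i'(|v_i|)(|w_i|-|v_i|)$. To allow a warm-up phase, fix numbers $\gamma_i^{(k)}>0$ that do not depend on the data and equal $1$ for all large $k$. The weights at step $k$ are
\[
\omega_i^{(k)}=\gamma_i^{(k)}\,\zeta_i'(|w_i^{(k)}|).
\]
The plain algorithm has $\gamma\equiv1$. In scheme (R), a choice of $\gamma^{(0)}$ makes the first iterate a lasso estimate with any prescribed positive weights. For LOG, this includes starting (R) from any fixed point.

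\subsection{A Generic MM Algorithm}

The algorithm is
\begin{equation}\label{eq:mm}
w^{(0)}=0,\qquad w^{(k+1)}\in\argmin_w\Big\{Q_f(w|w^{(k)})+\sum_i\omega_i^{(k)}|w_i|\Big\}.
\end{equation}
In (R) and (B) the matrix $M$ may be singular. We then take any minimizer whose active columns are linearly independent, as is customary for the lasso \citep{tibshirani2013}. A minimizer of smallest support has this property: otherwise one could move along the kernel of the active columns until a coordinate vanishes. Thus, if $X$ has no zero column, then $M_{PP}\succ0$ for the support $P$ of every iterate in all four schemes.

\section{Convergence Analysis}\label{sec:conv}

We first show that the iterates settle on one face.

\begin{lemma}\label{lem:nondeg}
Under Assumptions \ref{ass:loss} and \ref{ass:log}, for almost every $(X,y)$ all critical points of $F$ are nondegenerate. Under Assumption \ref{ass:plq} the same holds for all critical points with linearly independent active columns.
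\end{lemma}

\begin{lemma}\label{lem:conv}
Suppose that Assumptions \ref{ass:loss} and \ref{ass:log} hold, or that Assumption \ref{ass:plq} holds and the scheme is (R). For almost every $(X,y)$, every sequence generated by \eqref{eq:mm} converges to a nondegenerate critical point $w^*$, and $\sgn w^{(k)}=\sgn w^*$ for all large $k$.
\end{lemma}

For the rest of this section, Assumptions \ref{ass:loss} and \ref{ass:log} are in force. A \emph{history} is a finite list $\sigma^{(0)}=0,\sigma^{(1)},\dots,\sigma^{(k)}\in\{-1,0,1\}^p$ of sign vectors, with supports $P_0,\dots,P_k$. For (R) and (B) we require $|P_t|\le n$. A history defines a \emph{frozen recursion}, started at $w^{(0)}=0$: with $P=P_{t+1}$,
\begin{equation}\label{eq:frozen}
\begin{gathered}
w^{(t+1)}_{P^c}=0,\qquad
w^{(t+1)}_P=M_{PP}^{-1}\big(Mw^{(t)}-\nabla f(w^{(t)})-\sigma^{(t+1)}\circ\omega^{(t)}\big)_P,\\
\omega_i^{(t)}=\frac{\gamma_i^{(t)}\lambda}{\eps_i+\sigma_i^{(t)}w_i^{(t)}}.
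\end{gathered}
\end{equation}
If the iterates of \eqref{eq:mm} have these signs, they satisfy \eqref{eq:frozen}. But \eqref{eq:frozen} makes sense for other data too, and it is analytic wherever it is defined.

Write $\sigma=\sigma^{(k)}$, $S=P_k$ and $D_\sigma=\diag(\sigma_S)$. We temporarily regard $\eps$ as part of the data and introduce
\begin{equation}\label{eq:coords}
u=\eps_S+D_\sigma w_S,\qquad \tilde y=y+X_SD_\sigma\eps_S .
\end{equation}
While the signs remain equal to $\sigma$ and $\gamma=1$, the algorithm acts on $u\in(0,\infty)^S$ by
\begin{equation}\label{eq:tail}
T(u)=u-D_\sigma M_{SS}^{-1}\big[X_S^T\ell'(X_SD_\sigma u-\tilde y)+\lambda D_\sigma u^{-1}\big].
\end{equation}
Its derivative is $D_\sigma M_{SS}^{-1}(M_{SS}-H)D_\sigma$, where $H=X_S^T\diag(\ell'')X_S-\lambda\diag(u^{-2})$. Both $M_{SS}$ and $M_{SS}-H$ are positive definite, so $T$ is positive.

The point of \eqref{eq:coords} is that $\eps$ has disappeared from \eqref{eq:tail}. Split the variables $(X,\tilde y,\eps)$ into $(\eta,\tau)$, where
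\[
\tau=\eps_S\ \text{ for (B), (D), (S)},\qquad \tau=(\eps_S,X_{S^c})\ \text{ for (R)},
\]
and $\eta$ consists of the remaining variables. Then $T=T_\eta$ does not depend on $\tau$. The next lemma shows that $\tau$ still controls the point at which the orbit enters the final face.

\begin{lemma}[Main Lemma]\label{lem:main}
Fix a scheme and a history with $S\ne\varnothing$. Let $u^{(k)}(\eta,\tau)=\eps_S+D_\sigma w_S^{(k)}$ be computed from \eqref{eq:frozen}. Then $\partial u^{(k)}/\partial\tau$ is surjective at almost every point where the frozen recursion is defined.
\end{lemma}

Lemmas \ref{lem:transfer} and \ref{lem:main} exclude saddles for almost every $(X,y,\eps)$. To return to a prescribed $\eps$, we use a second property of the logarithm. In (R), (B) and (D), changing $\eps_i$ is equivalent to rescaling the column $X_i$.

For a nondegenerate limit $w^*$ with support $S$, let $\varrho(w^*)$ be the spectral radius of $I-M_{SS}^{-1}H$. Set $\varrho(w^*)=0$ if $S=\varnothing$.

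\begin{theorem}[Convergence to Local Minimizers]\label{thm:main}
Suppose that Assumptions \ref{ass:loss} and \ref{ass:log} hold. For schemes (R), (B) and (D), fix any $\eps\in(0,\infty)^p$. For scheme (S), fix any $\eps$ outside a certain null subset of $(0,\infty)^p$. Then for almost every $(X,y)$, every sequence generated by \eqref{eq:mm} has the following properties.
\begin{enumerate}
\item[(i)] It converges to a strict local minimizer $w^*$ of $F$, which is nondegenerate with $H\succ0$.
\item[(ii)] $\sgn w^{(k)}=\sgn w^*$ for all large $k$.
\item[(iii)] $\limsup_{k\to\infty}\|w^{(k)}-w^*\|^{1/k}=\varrho(w^*)<1$.
\end{enumerate}
\end{theorem}

In particular, the conclusions hold with probability one whenever $(X,y)$ has a joint density. This covers Gaussian designs with Gaussian noise, however strongly correlated the columns are, provided the covariance is nonsingular. It also covers any data set after an arbitrarily small Gaussian perturbation of all entries.

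\section{Extension to Other Penalties}\label{sec:ext}

On a quadratic piece of a penalty, a translation of $w$ can be absorbed into the response. This replaces \eqref{eq:coords} and gives the following.

\begin{theorem}[LLA for SCAD, MCP and Capped $\ell_1$]\label{thm:plq}
Suppose that Assumption \ref{ass:plq} holds. For almost every $(X,y)$, every sequence generated by scheme (R) has properties (i)--(iii) of Theorem~\ref{thm:main}.
\end{theorem}

Coercivity of $F$ is not required. Theorems \ref{thm:main} and \ref{thm:plq} together cover LLA for least squares with all four penalties tabulated by \citet{kang2015}.

The next result uses no symmetry of the penalty.

\begin{theorem}[Polynomial Penalties]\label{thm:poly}
Let $n\ge p$ and $F(w)=\frac12\|Xw-y\|^2+r(w)$. Suppose that $r$ is a real polynomial of degree $d\ge3$ whose leading form $r_d$ satisfies $\nabla r_d\neq0$ on $\C^p\setminus\{0\}$. Fix $\mu>0$ and $w^{(0)}\in\R^p$. For almost every $(X,y)$, if the sequence
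\[
w^{(k+1)}=w^{(k)}-\mu^{-1}\nabla F(w^{(k)})
\]
converges, then it converges linearly to a local minimizer with positive definite Hessian.
\end{theorem}

The hypothesis holds for $r(w)=\sum_i\zeta(w_i)$ with any polynomial $\zeta$ of degree at least three, for example the double well $(t^2-1)^2$. The iteration minimizes the quadratic surrogate with curvature $\mu I$. The proof keeps the Hessian at a saddle fixed and moves the saddle through $\C^p$. Convergence to the saddle on a set of positive measure would then produce a compact analytic set of positive dimension.

\section{Examples}\label{sec:ex}

Three small examples show the role of each source of randomness. In all of them $\gamma\equiv1$. In the first two we use scheme (R) with
\[
X^TX=\begin{pmatrix}1&3/4\\3/4&1\end{pmatrix}.
\]

\paragraph{Exceptional data exist.} Take LOG with $\lambda=2$, $\eps=(1,1)$ and $X^Ty=(11/4,11/4)$. The iterates are $(t_k,t_k)$, where $t_0=0$ and $t_{k+1}=\big(11-8/(1+t_k)\big)/7$. They increase to $(1,1)$. There $H=X^TX-I/2$ has the eigenvalue $-1/4$.

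\paragraph{A random start does not suffice.} Take SCAD with $\zeta'(t)=\min\{1,(3-t)_+/2\}$ and $X^Ty=(4,4)$. Every start in $[-1,1]^2$ gives $w^{(1)}=(12/7,12/7)$, and afterwards $t_{k+1}=(10+2t_k)/7$. So a whole square of starts converges to the saddle $(2,2)$, where again $H=X^TX-I/2$.

\paragraph{A random response does not suffice.} Take least squares with $X=(1\ \ 1)$, LOG with $\eps_1=\eps_2$, and scheme (D) or (S). The two coordinates remain equal. If $y>\lambda/\eps_1$, the origin is not critical. At $(t,t)$ with $t\ne0$, the function $F$ is locally strictly concave along $(1,-1)$. Hence the iterates cannot converge to a local minimizer.

\section{Conclusions}\label{sec:concl}

For LOG-penalized regression with the losses of Assumption~\ref{ass:loss}, and for least squares with piecewise quadratic penalties, randomness in the data does the work usually assigned to a random start. The schemes in Theorems \ref{thm:main} and \ref{thm:plq} converge linearly to strict local minimizers for almost all data.

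The results have limits. They are asymptotic and do not bound the time needed to reach the final support. They say nothing about a prescribed null family of data, such as exactly normalized columns or logistic regression without offsets. For LOG with a scalar step, they do not cover a common value of all $\eps_i$. In particular, the experimental setting of \citet{kang2015}, which has no offsets, a scalar step and a common $\eps_i$, remains open.

\appendix
\section{Proofs}

\subsection{The proof of Lemma \ref{lem:slow}}

Fixed points at which $1$ is not an eigenvalue are isolated, hence countable. Fix one, $u^*$, and let $\varrho$ be the largest eigenvalue of $DT(u^*)$. Fix a rational $r\in(0,\varrho)$ larger than every other eigenvalue. In an eigenbasis write vectors as $(a,c)$, where $c$ is the component in the $\varrho$-eigenspace, and use the norm $\max(\|a\|,\|c\|)$. Put $\delta=(\varrho-r)/3$. Choose a ball $B$ around $u^*$ on which $T-DT(u^*)$ is $\delta$-Lipschitz.

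Let $(a_k,c_k)$ be the difference of two orbits that stay in $B$. If $\|c_k\|>\|a_k\|$, then
\[
\|c_{k+1}\|\ge(\varrho-\delta)\|c_k\|>(r+\delta)\|c_k\|\ge\|a_{k+1}\|.
\]
So if $\|c_0\|>\|a_0\|$, the difference is not $O(r^k)$. Therefore the points whose orbits stay in $B$ and equal $u^*+O(r^k)$ lie on a Lipschitz graph over the $a$-variables, which is a null set.

The set $\N(T)$ lies in the union, over $u^*$, $r$ and $k$, of the preimages of these null sets under $T^k$. The preimages are null because $T$ is a local diffeomorphism. \qed

\subsection{The proof of Lemma \ref{lem:transfer}}

The set is Borel, since it is defined by limits of continuous functions. Discard the relatively closed null set where $\partial u/\partial\tau$ is not surjective. For each $\eta$, the remaining section is the preimage of $\N(T_\eta)$ under the submersion $u(\eta,\cdot)$. It is null by Lemma~\ref{lem:slow}, and Fubini's theorem applies. \qed

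\subsection{The proof of Lemma \ref{lem:nondeg}}

It suffices to treat one support $S$ and one sign vector $\sigma$. We first prove (a) and (c) of Definition~\ref{def:crit}, which are vacuous if $S=\varnothing$.

For LOG, $w_S$ is a zero of
\[
G(w_S;X_S,y)=X_S^T\ell'(X_Sw_S-y)+\lambda D_\sigma(\eps_S+D_\sigma w_S)^{-1}
\]
in the open orthant with signs $\sigma_S$. At a zero, the vector $g=\ell'(X_Sw_S-y)$ is nonzero. Replacing $(X_S,y)$ by $(X_S+E,y+Ew_S)$ leaves the residual unchanged and adds $E^Tg$ to $G$. So $0$ is a regular value of $G$ as a function of all its variables. By the parametric transversality theorem, $0$ is a regular value of $G(\cdot;X_S,y)$ for almost every $(X_S,y)$. This is (c), and there are no breakpoints.

Under Assumption~\ref{ass:plq} we have $|S|\le n$. Fix also, for each $i\in S$, a piece on which $\zeta'(t)=\alpha_i-\kappa_it$, and put $K=\diag(\kappa_i)$. The critical point equation becomes
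\begin{equation}\label{eq:plqcrit}
Hw_S=X_S^Ty-D_\sigma\alpha,\qquad H=X_S^TX_S-K .
\end{equation}
For almost every $X_S$, the matrix $X_S$ has full column rank and $H$ is nonsingular. The solution $w_S$ is then a surjective affine function of $y$. So for almost every $y$, no $|w_i|$ is a breakpoint.

In both cases, for almost every $(X_S,y)$ there are countably many candidates $w_S$. For each candidate and each $l\notin S$, the equality $|X_l^T\ell'(X_Sw_S-y)|=\zeta_l'(0)>0$ confines $X_l$ to at most two hyperplanes. The set of data admitting such an equality is $\sigma$-compact, so Fubini's theorem gives (b). \qed

\subsection{The proof of Lemma \ref{lem:conv}}

Take data as in Lemma~\ref{lem:nondeg}, with no zero column. For large $k$ the step \eqref{eq:mm} minimizes a majorant of $F$ that is tight at $w^{(k)}$. So $F(w^{(k)})$ is eventually nonincreasing, and it converges. The sequence is bounded. For LOG this follows from coercivity. Under Assumption~\ref{ass:plq} it follows from
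\[
w_P^{(k+1)}=(X_P^TX_P)^{-1}\big(X^Ty-\sgn(w^{(k+1)})\circ\omega^{(k)}\big)_P,
\]
where $P$ is the support of $w^{(k+1)}$, because the weights are bounded.

Consider any subsequence along which $w^{(k)}\to v$, $w^{(k+1)}\to v'$ and $\omega^{(k)}\to\omega$. Each $\omega_i$ is a one-sided derivative of $\zeta_i$ at $|v_i|$. Passing to the limit, $v'$ minimizes the convex majorant
\[
Q(w)=Q_f(w|v)+r(v)+\sum_i\omega_i(|w_i|-|v_i|).
\]
Since $Q(v)=F(v)=F(v')\le Q(v')$, the point $v$ also minimizes $Q$. Hence $v$ is critical. Its support $S$ is contained in the support of some iterate, so $M_{SS}\succ0$. By Lemma~\ref{lem:nondeg}, $v$ is nondegenerate. For $d\ne0$,
\[
Q(v+d)-Q(v)\ge\sum_{l\notin S}\big(\zeta_l'(0)-|\partial_lf(v)|\big)|d_l|+\tfrac12d^TMd>0 .
\]
Thus $v'=v$.

It follows that $\|w^{(k+1)}-w^{(k)}\|\to0$, so the set of cluster points is connected. It is countable by Remark~\ref{rem:growth}, so it is a single point $w^*$. Finally, if $w_l^{(k+1)}\ne0$, then
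\[
\big|\partial_lf(w^{(k)})+\big(M(w^{(k+1)}-w^{(k)})\big)_l\big|=\omega_l^{(k)}.
\]
If $w_l^*=0$, this contradicts (b) for large $k$. Hence the signs are eventually those of $w^*$. \qed

\subsection{The proof of Lemma \ref{lem:main}}

The data at which we test the rank need not generate the given history under \eqref{eq:mm}. Only the frozen recursion \eqref{eq:frozen} is used.

\paragraph{Schemes (B), (D) and (S).} Put $e_i=1/\eps_i$, so that the weights are $\gamma_i^{(t)}\lambda e_i/(1+e_i\sigma_i^{(t)}w_i^{(t)})$. Let $(X,y,e)$ be complex, reading $M$ as a polynomial in $X$. First remove the zeros of the determinants $\det M_{P_tP_t}$. Then, for $t=0,\dots,k-1$ in turn, remove the points at which a weight has a zero denominator or an entry of $Xw^{(t)}-y$ is a pole of $\ell'$.

Each removed set is a closed analytic subset of the domain that remains at that stage. It is a proper subset, because real points with $e=0$ and invertible blocks $M_{P_tP_t}$ are never removed. So the final domain $\Omega$ is connected. It contains every real point at which the recursion is defined, and $w^{(k)}$ is holomorphic on it.

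By \eqref{eq:coords}, the derivative of $u^{(k)}$ in $\eps_S$ at fixed $\tilde y$ is
\[
\Delta=I-D_\sigma\frac{\partial w_S^{(k)}}{\partial e_S}\diag(e_S^2)-D_\sigma\frac{\partial w_S^{(k)}}{\partial y}X_SD_\sigma ,
\]
where the partial derivatives on the right are taken in the variables $(X,y,e)$. This matrix is holomorphic on $\Omega$. It suffices to find one point at which $\det\Delta\ne0$.

Take $e=0$, a fixed real $X$, and $y=-\xi\one$ with $\xi\to t_0$. By Assumption~\ref{ass:loss}(iii) and induction on $t$, each $w^{(t)}$ tends to $0$. Hence $\ell''$ tends to $h$ at every residual. So $\partial w^{(t)}/\partial y$ converges to a matrix $W_t$, with $W_0=0$, and
\[
\det\Delta\longrightarrow\det\big(I-(W_k)_SX_S\big).
\]
Here $(W_k)_S$ consists of the rows in $S$; the other rows of $W_k$ vanish. We show that this limit is nonzero for a suitable $X$.

For (B), choose $X$ so that every $X_{P_t}$ has full column rank, and let $\Pi_t$ be the orthogonal projection onto the range of $X_{P_t}$. At $e=0$ the recursion gives
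\[
Xw^{(t+1)}=\Pi_{t+1}\big(Xw^{(t)}-\rho^{-1}\ell'(Xw^{(t)}-y)\big).
\]
So $Z_t=XW_t$ satisfies $Z_{t+1}=\Pi_{t+1}\big[(1-h/\rho)Z_t+(h/\rho)I\big]$. Therefore $\|Z_k\|\le1-(1-h/\rho)^k<1$. If $c=(W_k)_SX_Sc$, then $X_Sc=Z_kX_Sc$, which forces $c=0$.

For (D) and (S), let every column of $X$ be the first unit vector of $\R^n$. Then $M=\rho pI$. Let $z^{(t)}$ be the first column of $W_t$, and put $g_t=1-\one^Tz^{(t)}$. The recursion gives
\[
z_i^{(t+1)}=z_i^{(t)}+\frac{h\,g_t}{\rho p}\quad(i\in P_{t+1}),\qquad z_i^{(t+1)}=0\quad(i\notin P_{t+1}).
\]
By induction, $z^{(t)}\ge0$ and $g_{t+1}\ge(1-h/\rho)g_t>0$. The limiting determinant is $\det(I-z_S^{(k)}\one^T)=g_k>0$.

\paragraph{Scheme (R).} Here \eqref{eq:frozen} is rational:
\begin{equation}\label{eq:R}
w_P^{(t+1)}=(X_P^TX_P)^{-1}\big(X^Ty-\sigma^{(t+1)}\circ\omega^{(t)}\big)_P,\qquad P=P_{t+1}.
\end{equation}
So a derivative that is surjective at one point is surjective almost everywhere. Let $j<k$ be the last time at which $P_j\not\subset S$, with $j=0$ if there is no such time. Put $z=w^{(j)}_{P_j\cap S}$. After time $j$ only columns in $S$ occur in \eqref{eq:R}. Hence
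\[
u^{(k)}=\Psi(X_S,\tilde y,\eps_S,z)
\]
for a rational map $\Psi$.

\emph{Step 1: $\partial z/\partial X_{S^c}$ is surjective almost everywhere.} There is nothing to prove if $z$ is empty. Otherwise choose $l\in P_j\setminus S$, and choose $X$ so that every $X_{P_t}$ has full column rank. Run \eqref{eq:R} with the design $X/\nu$, and write $w^{(t)}=\nu\hat w^{(t)}$. Then
\[
\hat w_P^{(t+1)}=(X_P^TX_P)^{-1}\big(X^Ty-\nu\,\sigma^{(t+1)}\circ\omega^{(t)}\big)_P,
\]
with the weights evaluated at $\nu\hat w^{(t)}$. This recursion is regular at $\nu=0$. There $\hat w^{(j)}_{P_j}$ is the least squares coefficient vector of $y$ on $X_{P_j}$. Choose $y$ so that $\hat w_l^{(j)}\ne0$. Replacing $X_l$ by $X_l+X_{P_j\cap S}\,c$ changes the coefficients on $P_j\cap S$ by exactly $-\hat w_l^{(j)}c$. So the derivative is surjective at $\nu=0$, and hence for small $\nu>0$.

\emph{Step 2: $\partial\Psi/\partial\eps_S$ is nonsingular almost everywhere.} Let $X_S$ have orthonormal columns, and take $z=0$ and $\tilde y=\beta X_S\sigma_S$. Then $\sigma_iX_i^Ty=\beta-\eps_i$, and the coordinates decouple. Fix $i\in S$ and put $d_t=\eps_i+\sigma_i^{(t)}w_i^{(t)}$, so that $d_j=\eps_i$ and $d_k=u_i^{(k)}$. With $s=\sigma_i\sigma_i^{(t+1)}$, equation \eqref{eq:R} becomes
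\[
d_{t+1}=\begin{cases}\eps_i,&s=0,\\ (1-s)\eps_i+s\beta-\gamma_i^{(t)}\lambda/d_t,&s=\pm1.\end{cases}
\]
Evaluate at $\eps_i=\beta$, where $\beta\ge1+\lambda\max_{i,t}\gamma_i^{(t)}$. Then every $d_t\ge1$, so the recursion is defined. The derivatives in $\eps_i$ satisfy $d_j'=1$ and
\[
d_{t+1}'=1\quad\text{or}\quad d_{t+1}'=(1-s)+\gamma_i^{(t)}\lambda\,d_t'/d_t^2 .
\]
They are all positive. So $\partial\Psi/\partial\eps_S$ is a positive diagonal matrix at this point.

\emph{Step 3.} By Step 1, the map $(X,\tilde y,\eps)\mapsto(X_S,\tilde y,\eps_S,z)$ is a submersion outside a null set. So for almost all data its value avoids the null set of Step 2. At such data, given any variation of $\eps_S$, Step 1 provides a variation of $X_{S^c}$ that keeps $z$ fixed to first order. The resulting variation of $u^{(k)}$ is given by the nonsingular matrix $\partial\Psi/\partial\eps_S$. Hence $\partial u^{(k)}/\partial\tau$ is surjective. \qed

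\subsection{The proof of Theorem \ref{thm:main}}

Let $\mathcal E$ be the set of $(X,y,\eps)$, with no zero column in $X$, for which some sequence \eqref{eq:mm} converges to a nondegenerate critical point $w^*$, eventually has the signs of $w^*$, and satisfies
\begin{equation}\label{eq:fast}
\limsup_{k\to\infty}\|w^{(k)}-w^*\|^{1/k}<\varrho(w^*).
\end{equation}
Such a limit is nonzero, because $\varrho(w^*)>0$. Choose a time $k$ from which on the signs are constant and $\gamma=1$, and take the history of the sequence up to $k$. Then $u^{(k)}(\eta,\tau)\in\N(T_\eta)$.

For each history, Lemmas \ref{lem:transfer} and \ref{lem:main} show that this confines $(\eta,\tau)$ to a null set. The change of variables $y\mapsto\tilde y$ preserves Lebesgue measure, and there are countably many histories. So $\mathcal E$ is null, and its section $\mathcal E_\eps$ is null for almost every $\eps$.

Now consider (R), (B) or (D), and let $\Lambda$ be a positive diagonal matrix. Replacing $X$ by $X\Lambda$ replaces $M$ by $\Lambda M\Lambda$. Hence the substitution
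\[
(X,y,\eps,w)\longmapsto(X\Lambda,\ y,\ \Lambda^{-1}\eps,\ \Lambda^{-1}w)
\]
preserves $F$, the subproblems in \eqref{eq:mm}, nondegeneracy and \eqref{eq:fast}. Therefore $\mathcal E_{\Lambda^{-1}\eps}$ is the image of $\mathcal E_\eps$ under an invertible linear map. Since one section is null, every section is null.

Take $(X,y)$ outside $\mathcal E_\eps$ and outside the null set of Lemma~\ref{lem:conv}. Every sequence converges to a nondegenerate critical point $w^*$, property (ii) holds, and
\[
\varrho(w^*)\le\limsup_{k\to\infty}\|w^{(k)}-w^*\|^{1/k}\le1 .
\]
If $w^*=0$, the sequence is eventually zero and Remark~\ref{rem:growth} finishes the proof. Otherwise the eigenvalues of $I-M_{SS}^{-1}H$ are nonnegative, and none equals $1$ because $H$ is nonsingular. So $\varrho(w^*)<1$, which implies $H\succ0$. Remark~\ref{rem:growth} gives (i).

For each $\delta>0$, the iteration on the final face is $(\varrho(w^*)+\delta)$-Lipschitz near $w^*$ in a norm adapted to an eigenbasis. This gives the reverse inequality in (iii). \qed

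\subsection{The proof of Theorem \ref{thm:plq}}

Let a history record, besides the signs, the piece of $\zeta$ used for each coordinate at each time. The frozen weights are then affine functions of $w^{(t)}$, and \eqref{eq:R} holds.

By Lemma~\ref{lem:conv}, for almost all data the signs and pieces are eventually constant, and $w_S^*$ solves \eqref{eq:plqcrit}. With $A=X_S^TX_S$, for large $k$ we have
\begin{equation}\label{eq:lin}
w_S^{(k+1)}-w_S^*=A^{-1}K(w_S^{(k)}-w_S^*),\qquad A^{-1}K=I-A^{-1}H.
\end{equation}
Let $C=\{i\in S:\kappa_i>0\}$. If $C=\varnothing$, then $H=A\succ0$, $\varrho(w^*)=0$ and the sequence is eventually constant. The conclusions hold in this case.

Otherwise put $u^{(k)}=(w^{(k)}-w^*)_C$. This vector evolves under the linear map $T_\eta=(A^{-1})_{CC}K_{CC}$, which depends only on $\eta=X_S$. The map is a product of two positive definite matrices, so it is positive. Its eigenvalues are the nonzero eigenvalues of $A^{-1}K$. By \eqref{eq:lin}, condition \eqref{eq:fast} implies $u^{(k)}\in\N(T_\eta)$ for large $k$.

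Take $\tau=(y,X_{S^c})$. We check that $\partial u^{(k)}/\partial\tau$ is surjective almost everywhere, where $w^{(k)}$ is given by the frozen recursion and $w_S^*$ by \eqref{eq:plqcrit}. Define $j$ and $z$ as in the proof of Lemma~\ref{lem:main}, so that $u^{(k)}=\Psi(X_S,y,z)$ with $\Psi$ rational. Step 1 of that proof is unchanged.

For Step 2, take $A=aI$ and $z=0$, and put $b=X_S^Ty$, which ranges over all of $\R^S$. The coordinates decouple. By \eqref{eq:R}, $\partial w_i^{(k)}/\partial b_i=\pi_i(1/a)$ for some polynomial $\pi_i$. So $\partial\Psi/\partial b_C$ is diagonal with entries
\[
\pi_i(1/a)-\frac1{a-\kappa_i},\qquad i\in C .
\]
Each entry has a pole at $a=\kappa_i>0$, so it is nonzero for all but finitely many $a$. Thus $\partial\Psi/\partial y$ is surjective almost everywhere. Step 3 applies with $y$ in place of $\eps_S$.

By Lemma~\ref{lem:transfer} and a union over histories, \eqref{eq:fast} occurs only on a null set of data. The last two paragraphs of the proof of Theorem~\ref{thm:main} finish the argument. \qed

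\subsection{The proof of Theorem \ref{thm:poly}}

The iteration depends on the data only through $(A,b)=(X^TX,X^Ty)$. This map is a submersion wherever $X$ has rank $p$. So it suffices to treat almost every pair of a symmetric matrix $A$ and a vector $b$. If the sequence converges to $s$ and $H=\nabla^2F(s)$, then
\begin{equation}\label{eq:sH}
A=H-\nabla^2r(s),\qquad b=As+\nabla r(s).
\end{equation}
If $L=I-H/\mu$ has spectral radius less than $1$, then $H\succ0$ and the convergence is linear.

The smooth map $(s,H)\mapsto(A,b)$ acts between spaces of equal dimension, so it sends null sets to null sets. The matrices $H$ for which $L$ has an eigenvalue $\pm1$ form a null set. By Fubini's theorem it is therefore enough to prove the following claim.

\emph{Claim. Fix $H$ such that $L$ has $q<p$ eigenvalues of modulus less than $1$ and $p-q$ of modulus greater than $1$. Define $(A,b)$ by \eqref{eq:sH}. Then the set of $s\in\R^p$ for which $w^{(k)}\to s$ is null.}

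We let $s$ range over $\C^p$. Each $w^{(k)}$ is a polynomial in $s$.

\emph{Step 1: the orbit is unbounded for large $s$.} By hypothesis, $\|\nabla r_d(w)\|\ge c\|w\|^{d-1}$ on $\C^p$ for some $c>0$. Euler's identity gives $\nabla^2r_d(s)s=(d-1)\nabla r_d(s)$. So for $\|s\|\ge1$,
\[
A=O(\|s\|^{d-2}),\qquad b=-(d-2)\nabla r_d(s)+O(\|s\|^{d-2}).
\]
The iteration map is $T(w)=w-\mu^{-1}(Aw-b+\nabla r(w))$. Since $w^{(0)}$ is fixed, $\|w^{(1)}\|\ge c'\|s\|^{d-1}$ for some $c'>0$ and all large $s$. If $\|w\|\ge C_0\|s\|$ with $C_0$ a large constant, then $\nabla r_d(w)$ dominates every other term, and $\|T(w)\|\ge2\|w\|$. As $d\ge3$, there is $R$ such that the orbit is unbounded whenever $\|s\|>R$.

\emph{Step 2: the stable manifold is holomorphic in $s$.} In the variable $x=w-s$, the iteration is $x\mapsto Lx-G_s(x)$, where
\[
G_s(x)=\mu^{-1}\big[\nabla r(s+x)-\nabla r(s)-\nabla^2r(s)x\big].
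\]
Split $x=(x^-,x^+)$ along the stable and unstable spaces of $L$, so that $\|L_-\|,\|L_+^{-1}\|\le\vartheta<1$. Use the norm $\max(\|x^-\|,\|x^+\|)$. Choose $\delta>0$ such that $G_s$ is $(1-\vartheta)/4$-Lipschitz on the closed $\delta$-ball for all $\|s\|\le R+1$. For $\|a\|<\delta/2$, consider the equations
\[
x_t^-=L_-^ta-\sum_{i<t}L_-^{t-1-i}G_s^-(x_i),\qquad x_t^+=\sum_{i\ge t}L_+^{t-1-i}G_s^+(x_i)\qquad(t\ge0).
\]
Their solutions in the $\delta$-ball are exactly the orbits that stay in this ball and have $x_0^-=a$. The right sides define a $1/4$-contraction of the set of sequences in the ball. Its fixed point is a uniform limit of holomorphic functions of $(s,a)$. So $\varphi(s,a)=x_0^+$ is holomorphic for $\|s\|<R+1$ and $\|a\|<\delta/2$.

\emph{Step 3: a compact analytic set.} Suppose the claim is false. Write $x_k(s)=w^{(k)}-s$. Then there is $k$ such that
\begin{equation}\label{eq:ident}
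x_k^+(s)=\varphi\big(s,x_k^-(s)\big)
\end{equation}
holds on a real set of positive measure inside the open set
\[
\{s\in\C^p:\ \|s\|<R+1,\ \|x_k^-(s)\|<\delta/2\}.
\]
Hence \eqref{eq:ident} holds throughout some connected component $U$ of this open set. The orbit is then bounded for every $s\in U$. By Step 1, $U\subset\{\|s\|\le R\}$.

Fix $s_0\in U$ and put $V=\{s\in U:x_k^-(s)=x_k^-(s_0)\}$. A limit point of $V$ has norm at most $R$ and the same value of $x_k^-$. It therefore lies in the open set above, and hence in the component $U$. So $V$ is a nonempty compact analytic subset of $U$. It is defined by $q<p$ holomorphic equations, so it has dimension at least $p-q\ge1$ at each of its points. But by the maximum principle, a compact analytic subset of an open set in $\C^p$ is finite. This contradiction proves the claim. \qed

\end{document}
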